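# Q-learning without Replay is Minimax Optimal in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard regret guarantees for value-based learning with linear function approximation rely on replay: the learner either relabels stored transitions or reruns stored policies. We show that replay can be removed at no cost in the leading term of the regret. We give a Q-learning algorithm that processes each transition once, allows arbitrary initial states, and stores $\widetilde O(d^3H^2)$ numbers. In a linear MDP with $d$ features, $A$ actions, horizon $H$ and values in $[0,1]$, its regret over $K$ episodes is $\widetilde O(\sqrt{dHK\min\{d,\log A\}})$, plus a term polylogarithmic in $K$. This rate is minimax optimal. For polynomially many actions, it improves by a factor of about $\sqrt d$ on the bounds for algorithms that store all their data. The key step is a volume inequality, which shows that monotone target networks need only $\widetilde O(dH)$ refreshes per stage, in whatever order the states arrive.

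## 1 Introduction

Q-learning uses a transition to update a value estimate and then discards it. In tabular problems, this economy is compatible with efficient exploration [1] and even with minimax regret [2, 3].

With linear function approximation, the standard algorithms return to the past. Least-squares value iteration relabels every stored transition when its value estimate changes [4–6]. Zanette and Wainwright [7] avoid storing transitions by rerunning old policies to generate similar data. They single out this *policy replay* as the critical part of their method, reasoning that old labels are biased while discarding them causes forgetting. Policy replay requires a fixed distribution of initial states, and its known regret bound is well above the minimax rate.

This leaves two questions. Does exploration with linear features need some form of replay? If not, how much regret does one pay for doing without it?

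### 1.1 Our contributions

**Theorem (Informal statement).** *A Q-learning algorithm with no replay attains regret $\widetilde O(\sqrt{dHK\min\{d,\log A\}}+d^7H^6)$ in every linear MDP, for every fixed sequence of initial states. The leading term cannot be improved beyond logarithmic factors by any algorithm.*

If an adaptive adversary chooses the initial states, the leading term is $\widetilde O(d\sqrt{HK})$. The table compares leading terms, with values scaled to $[0,1]$ and logarithms omitted.

| Method | Regret | Replay | Memory |
|---|---|---|---|
| LSVI-UCB [4] | $d^{3/2}H\sqrt K$ | transitions | linear in $K$ |
| LSVI-UCB++ [5], VOQL [6] | $d\sqrt{HK}$ | transitions | linear in $K$ |
| S⁴Q-learning [7], i.i.d. initial states | $d^{3/2}H^2\sqrt K$ | policies | $d^3H^2$ |
| Theorem 1 | $\sqrt{dHK\min\{d,\log A\}}$ | none | $d^3H^2$ |

The main new tool is a rule for refreshing target networks, together with the volume inequality that bounds how often it fires. The rule alone gives a short algorithm with regret $\widetilde O(\sqrt{d^3H^3K})$ for every $K$ (Theorem 2). Every label is defined before its sample is drawn, so neither proof needs a covering of the value functions.

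### 1.2 Relation to past work

The closest work is [7], from which we take second-order updates against frozen targets. Other ways of reducing the memory of LSVI-UCB are studied in [8]. The rate $d\sqrt{HK}$ of [5, 6] matches the lower bound of [9], whose instances have exponentially many actions. We know of no published algorithm attaining $\sqrt{dHK\log A}$, even with unlimited memory.

Several ingredients are borrowed.

- Monotone value estimates appear in Delayed Q-learning [10] and in [5]. Allowing errors to grow by $1+1/H$ per stage comes from [1].
- The reference–advantage decomposition for regret minimization is from [2]. Settling the reference by upper and lower bounds is from [3].
- Our regressions use determinant doubling [11], variance weights [9], and the capped weights of corruption-robust bandits [12].
- Separating data into levels to restore independence is due to Auer [13]; see also [14]. Kayal et al. [15] enforce independence in kernel RL by keeping one transition per episode.
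- Bounding a policy's uncertainty by its own regret is familiar from contextual bandits [16].

The volume inequality is related to properties of the universal barrier of a cone [17]. We give a direct proof.

## 2 Background and problem formulation

### 2.1 Finite-horizon Markov decision processes

The state space is arbitrary and there are $A\ge2$ actions. Write $z=(s,a)$. At stage $h\in[H]$, the pair $z$ produces a reward $\hat r_h\in[0,1]$ with mean $r_h(z)$ and a next state with law $P_h(\cdot\mid z)$. Let $P_hV(z)$ be the mean of $V$ at the next state. As in [7], the optimal values satisfy $V^\star_h\le1$.

In episode $k$, the learner sees an initial state $s_1^k$ and follows a policy $\pi_k$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{reg}_k,\qquad \mathrm{reg}_k=(V_1^\star-V_1^{\pi_k})(s_1^k).$$
Initial states are *adaptive* if they may depend on the past, and *oblivious* if the sequence is chosen beforehand. I.i.d. initial states are oblivious.

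### 2.2 Structural conditions

**Assumption 1 (Linear MDP).** Known feature maps $\phi_h(z)\in\mathbb R^d$ satisfy $\|\phi_h(z)\|_2\le1$. For a known $B\ge1$, the function $r_h$ and every function $P_hV$ with $\|V\|_\infty\le1$ have the form $\langle\phi_h,v\rangle$ with $\|v\|_2\le B$.

The usual choice is $B=O(\sqrt d)$ [4]. Our bounds depend on $B$ only logarithmically.

**Notation.** Let $\iota=c_0\log(2dHKB/\delta)$, where $c_0$ is a large absolute constant. The symbol $\lesssim$ hides absolute constants. The symbol $\widetilde O$ also hides powers of $\iota$, but no dependence on $A$. Projection onto an interval $I$ is written $\Pi_I$.

## 3 Algorithms

We first describe *nested Q-learning* (NQ-learning). The minimax algorithm, *levelled nested Q-learning* (LNQ-learning), runs logarithmically many copies of it.

### 3.1 Some intuition

Suppose the target at stage $h+1$ changes. A learner without replay can keep its old labels at stage $h$, but linear extrapolation can magnify their bias by $\sqrt d$ at each stage. It can instead restart the regression at stage $h$. The estimate there then changes many times, and each change threatens a restart at stage $h-1$. Either approach suggests a cost exponential in $H$.

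We restart, but we keep upper and lower targets $U\ge L$ that only move towards each other. The function $P(U-L)$ is then nonnegative, decreasing in time, and confined to a $d$-dimensional space. Such a function can shrink by a factor $1+\Omega(1/H)$, *at any point whatsoever*, only $\widetilde O(dH)$ times before those decreases become negligible (Lemma 1). We refresh a target only when the data show such a decrease. The number of refreshes at one stage is therefore bounded independently of the other stages.

### 3.2 NQ-learning

**Interval regression.** Consider a label $Y$ that is a fixed function of the reward and next state, with values in a known interval $I\subseteq[-\rho,\rho]$. Maintain
$$\Gamma=B^{-2}\mathrm{Id}+\sum_i\phi_i\phi_i^\top\qquad\text{and}\qquad\sum_i\phi_iY_i .$$
At the start, and whenever $\det\Gamma>2\det\bar\Gamma$, *publish* $\bar\Gamma=\Gamma$ and $\bar v=\Gamma^{-1}\sum_i\phi_iY_i$. Output
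$$\mathsf{up}(Y),\ \mathsf{lo}(Y)=\Pi_I\big(\langle\phi,\bar v\rangle\pm5\rho\sqrt d\,\iota\,\|\phi\|_{\bar\Gamma^{-1}}\big).$$
The *width* is $\mathsf{up}(Y)-\mathsf{lo}(Y)$. A *restart* erases all these statistics and begins a new *run*.

**Learning mechanics.** Initialize the targets to $(L_h,U_h)=(0,2)$ for $h\le H$, and set $L_{H+1}=U_{H+1}=0$. Two regressions at stage $h$ give
$$Q_h^+=\mathsf{up}(\hat r_h+U_{h+1}),\qquad Q_h^-=\mathsf{lo}(\hat r_h+L_{h+1}).\tag{1}$$
The *live* values are
$$u_h(s)=\Pi_{[L_h(s),U_h(s)]}\max_aQ_h^+(s,a),\qquad l_h(s)=\Pi_{[L_h(s),u_h(s)]}\max_aQ_h^-(s,a),$$
with $u_{H+1}=l_{H+1}=0$. Thus $L_h\le l_h\le u_h\le U_h$ always holds.

Put $W_h=U_h-L_h$ and $w_h=u_h-l_h$. For a tolerance $\Delta\ge0$, put
$$W_h^\Delta=\big(W_h-(H+1-h)\Delta\big)_+,\qquad w_h^\Delta=\big(w_h-(H+1-h)\Delta\big)_+ .$$
A *stretch* at stage $h$ is a maximal sequence of consecutive episodes during which $L_h,U_h,Q_h^\pm$ are not modified. The algorithm takes a set $\mathcal D$ of at most two tolerances. On its own it uses $\mathcal D=\{0\}$.

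> **Algorithm 1: NQ-learning.** In each episode:
>
> 1. Play greedily with respect to $Q^+$.
> 2. Feed each transition to the regressions of its stage.
> 3. For each $h=2,\dots,H$, test whether some $\Delta\in\mathcal D$ satisfies
> $$\sum W_h^\Delta(s_h)>\Big(1+\frac1H\Big)\sum w_h^\Delta(s_h)+50H\iota,\tag{2}$$
> where the running sums cover the current stretch.
> 4. If so, *refresh* stage $h$. Replace $(L_h,U_h)$ by the pair $(l_h,u_h)$ used in this episode, and restart the regressions at stage $h-1$.
> 5. Discard the trajectory.

A target is represented by the parameters of $Q^\pm_h$ at each refresh.

### 3.3 LNQ-learning

Restarting forces NQ-learning to estimate almost the same function many times. We avoid this by splitting each target into a reference, which changes at most once at each state, and a small remainder. The regression for the reference is never restarted. Held-out episodes make its noise independent of its design.

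There are levels $m=1,\dots,\bar m$, where $\bar m=\lceil\log_2K\rceil+1$. Each level has a copy of Algorithm 1 with $\mathcal D=\{0,\varepsilon/(2H)\}$ and the objects below. Section 4.1 sets the parameters $\varepsilon,\zeta,\gamma,N,\beta$. We omit the superscript $m$ when it is clear.

**Reference.** A state is *settled* at stage $h$ if $W_h(s)\le\varepsilon$. It then stays settled. Let $R_h(s)$ be the value of $L_h(s)$ when $s$ first became settled, and let $R_h(s)=0$ before then. The stored target parameters determine $R_h$.

**Weights and bonus.** Each stage has a published matrix $\bar\Lambda_h$. Using three further interval regressions, define
$$\begin{aligned}
\sigma_h^2&=\tfrac1H+\mathsf{up}(\hat r_h)+\Pi_{[0,1]}\big(\mathsf{up}(R_{h+1}^2)-\mathsf{lo}(R_{h+1})^2\big),\\
q_h&=\|\phi_h\|_{\bar\Lambda_h^{-1}},\qquad \omega_h=\min\Big\{\frac1{\sigma_h^2},\ \frac1{N(q_h+q_h^2)}\Big\},\\
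b_h&=\beta q_h,\qquad \tilde b_h=\min\{b_h,\zeta\}.
\end{aligned}$$

**Action values.** Level $m$ publishes vectors $\theta_h^m$ that estimate $r_h+P_hR^m_{h+1}$. Only level $m+1$ reads them. With $\mathsf{cl}=\Pi_{[-2\varepsilon,2\varepsilon]}$, level $m$ replaces (1) by
$$\begin{aligned}
Q_h^+&=\min\Big\{\mathsf{up}(\hat r_h+U_{h+1}),\ \langle\phi_h,\theta_h^{m-1}\rangle+\mathsf{up}\big(\mathsf{cl}(U_{h+1}-R_{h+1}^{m-1})\big)+4(b_h^{m-1}+b_h^m)\Big\}+2\gamma\tilde b_h^m,\\
Q_h^-&=\max\Big\{\mathsf{lo}(\hat r_h+L_{h+1}),\ \langle\phi_h,\theta_h^{m-1}\rangle+\mathsf{lo}\big(\mathsf{cl}(L_{h+1}-R_{h+1}^{m-1})\big)-4(b_h^{m-1}+b_h^m)\Big\}-2\gamma\tilde b_h^m .
\end{aligned}\tag{3}$$
Level 1 omits the second entry in each pair. An interval regression restarts whenever a target defining its label is refreshed.

> **Algorithm 2: LNQ-learning.** For every level and stage, initialize $\Lambda=\Lambda'=\bar\Lambda=B^{-2}\mathrm{Id}$ and $\mu=\theta=0$. In each episode:
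>
> 1. Choose the first level $m$ with $w_1^m(s_1)>2^{-m}$, or $m=\bar m$ if there is none.
> 2. Play greedily with respect to that level's $Q^+$. Then toss a fair coin.
> 3. On heads, this is a *training episode*.
>    - Feed all interval regressions of level $m$, and apply steps 3–4 of Algorithm 1.
>    - Add $\omega_h\phi_h\phi_h^\top$ to $\Lambda_h$ at each stage.
>    - If $\det\Lambda_h>2\det\bar\Lambda_h$, publish $\bar\Lambda_h=\Lambda_h$ and $\theta_h=(\Lambda_h')^{-1}\mu_h$.
> 4. On tails, this is a *hold-out episode*. At each stage of level $m$, add $\omega_h\phi_h\phi_h^\top$ to $\Lambda_h'$ and $\omega_h\phi_h(\hat r_h+R_{h+1}(s_{h+1}))$ to $\mu_h$.
> 5. Discard the trajectory.

All labels and weights use the functions in force at the start of the episode.

## 4 Main results

### 4.1 Choice of parameters

Let $\gamma\ge2$ and $c_1$ be large absolute constants, and choose $c_0$ large relative to them. Set
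$$\varepsilon=\frac1{dH},\qquad\zeta=\frac{\varepsilon}{10\gamma H},\qquad N=d^5H^5\iota^5 .$$

### 4.2 Guarantees for LNQ-learning

**Theorem 1.** *Under Assumption 1, each of the following holds with probability at least $1-\delta$.*

*(a) For adaptive initial states, LNQ-learning with $\beta=c_1\sqrt d\,\iota$ satisfies*
$$\mathrm{Regret}(K)=\widetilde O\big(d\sqrt{HK}+d^7H^6\big).$$

*(b) For oblivious initial states and $\log A\le d$, LNQ-learning with $\beta=15\sqrt{\iota+\log A}$ satisfies*
$$\mathrm{Regret}(K)=\widetilde O\big(\sqrt{dHK\log A}+d^7H^6\big).$$

*On the same events, the algorithm stores $\widetilde O(d^3H^2)$ numbers and uses $\widetilde O(d^3HA)$ arithmetic operations per step.*

The proof is in Appendix B. The matching lower bound follows from [9] by a direct sum (Appendix C.3).

**Proposition 1.** *Let $d\ge5$, $A\ge8$, $H\ge3$ and $K\ge d^2H$. For every algorithm, there are a linear MDP with $B=O(\sqrt d)$ and oblivious initial states for which the expected regret is $\Omega(\sqrt{dHK\min\{d,\log A\}})$.*

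**Some comments.** For total rewards in $[0,H]$, multiply the bounds by $H$. With $S$ states and one-hot features, part (b) then gives the tabular minimax rate $\sqrt{H^3SAK}$ up to logarithms. Part (a) gives the minimax rate $d\sqrt{H^3K}$ for exponentially many actions. One algorithm therefore covers both extremes and the range between them.

### 4.3 Guarantees for NQ-learning

**Theorem 2.** *Under Assumption 1 and for adaptive initial states, with probability at least $1-\delta$, NQ-learning has regret $\widetilde O(\sqrt{d^3H^3K})$ and the memory and time costs stated in Theorem 1.*

The proof is in Appendix A.

## 5 Discussion

**On replay.** The concern in [7] is that old updates must be either retained with their bias or forgotten. Nested targets retain their conclusions as valid bounds. Lemma 1 limits how often the underlying statistics are erased, and the reference makes each erasure cheap.

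**On target networks.** Frozen targets make each regression run exactly realizable. Lemmas 3 and 4 do not use how $Q^\pm$ are computed, so the refresh rule can be combined with other confidence procedures in MDPs of rank $d$.

**Future directions.** The additive term in Theorem 1 is large, and the per-step cost exceeds that of [7] by a factor $\widetilde O(dH)$. Unlike [7], we do not treat misspecification or effective dimension. We also leave open whether part (b) holds for adaptive initial states.

## Appendix A. Proofs for NQ-learning

**Notation.** Within a sum over episodes, each function is the one in force during that episode. We write $\mathbb E_k$ for expectation given the past and $s_1^k$. Constants hidden by $\lesssim$ do not depend on $\gamma$ or $c_0$.

We repeatedly use the following case of Lemma 10. Let $X_k\in[0,a]$ be adapted, with conditional means $\bar X_k$, and fix $\tau\in(0,1]$. With probability at least $1-2e^{-\iota}$, all partial sums satisfy
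$$\Big|\sum_k(X_k-\bar X_k)\Big|\le\tau\sum_k\bar X_k+\frac{a\iota}{\tau}.\tag{4}$$
We take union bounds over stages, levels and possible starting episodes. This involves polynomially many events in $H$ and $K$, so their total failure probability is at most $\delta/2$. All lemmas about the algorithms are asserted on the intersection of these events. The remaining $\delta/2$ is used in Lemma 7.

### A.1 Main argument

**Lemma 1 (Volume inequality).** *Let $f_0\ge f_1\ge\dots\ge f_J$ be functions with values in $[a,a']$, where $a>0$, whose span has dimension at most $d$. Then*
$$\prod_{j=1}^J\sup_z\frac{f_{j-1}(z)}{f_j(z)}\le\Big(\frac{a'}a\Big)^d .$$

**Lemma 2 (Interval regression).** *In every run, $\mathsf{lo}(Y)\le\mathbb E[Y\mid z]\le\mathsf{up}(Y)$ for all $z$. The run publishes $O(d\iota)$ times, and its squared widths at the incoming samples sum to $O(\rho^2d^2\iota^3)$.*

The next three lemmas apply to Algorithm 1 with any functions $Q^\pm$ chosen before the episode.

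**Lemma 3 (Number of refreshes).** *Each stage is refreshed at most $J:=6dH\log(2K+1)$ times.*

Suppose that nonnegative functions $e_h$ satisfy
$$Q_h^+-Q_h^-\le e_h+P_hW_{h+1}.\tag{5}$$

**Lemma 4 (Error propagation).** *If each stage has at most $M$ stretches, then for each $\Delta\in\mathcal D$,*
$$\sum_kw_1^\Delta(s_1)+\max_{h\ge2}\sum_kW_h^\Delta(s_h)+\sum_k\sum_{h\ge2}(W_h^\Delta-w_h^\Delta)(s_h)\lesssim\sum_{k,h}(e_h(z_h)-\Delta)_++MH^2\iota .$$

**Lemma 5 (Regret of one episode).** *Let $E_h$ be sets of states with $s_1^k\notin E_1$ and $\sup_zP_h(E_{h+1}\mid z)\le\eta$. Suppose that outside $E_h$,*
$$V_h^\star\le u_h\le\max_aQ_h^+(\cdot,a),\qquad Q_h^-\le r_h+P_hL_{h+1}.\tag{6}$$
*Then $\mathrm{reg}_k\le\mathbb E_kZ_k+2H\eta$, where*
$$Z_k=\sum_he_h(z_h)+\sum_{h\ge2}(W_h-w_h)(s_h).$$

**Proof of Theorem 2.** Initially $L_h\le V_h^\star\le U_h$. Whenever this holds, Lemma 2 gives $Q_h^-\le Q_h^\star\le Q_h^+$, and hence $l_h\le V_h^\star\le u_h$. Refreshes therefore preserve it, and (6) holds with empty sets $E_h$.

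Condition (5) holds with $e_h$ equal to the sum of the two regression widths. Lemmas 2 and 3 give $M=\widetilde O(d^2H)$ and $\sum_{k,h}e_h(z_h)^2=\widetilde O(d^3H^2)$. By Lemma 5, inequality (4), Lemma 4 and Cauchy–Schwarz,
$$\mathrm{Regret}(K)\lesssim\sum_kZ_k+H\iota=\widetilde O\big(\sqrt{d^3H^3K}+d^2H^3\big).$$
The first term dominates if $K\ge dH^3$. Otherwise it exceeds the trivial bound $K$.

There are at most $HJ$ stored parameter sets, each of size $O(d^2)$. Evaluating a target at a state costs $O(JAd^2)$ operations. ∎

### A.2 Proof of Lemma 1

Give the span of the $f_j$ a Lebesgue measure. For $f$ in the sequence, let
$$C(f)=\{g\text{ in the span}:|g|\le f\text{ pointwise}\}.$$
This convex set lies between two sup-norm balls, so its volume is finite and positive.

Take consecutive functions $f\ge f'$, put $v=f-f'$, and fix $z$ with $v(z)>0$. Since $v\ge0$,
$$C(f')+[-1,1]v\subseteq C(f).$$
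Suppose a line $\{g+tv:t\in\mathbb R\}$ meets $C(f')$ in an interval of $t$-length $\lambda$. Evaluation at $z$ shows that $\lambda\le2f'(z)/v(z)$. The same line meets $C(f)$ in an interval of length at least
$$\lambda+2\ge\lambda\Big(1+\frac{v(z)}{f'(z)}\Big)=\lambda\,\frac{f(z)}{f'(z)}.$$
By Fubini's theorem, $\operatorname{vol}C(f)/\operatorname{vol}C(f')\ge f(z)/f'(z)$. This is also true when $v(z)=0$. Take the supremum over $z$, multiply over consecutive pairs, and use $C(f_0)\subseteq(a'/a)C(f_J)$. ∎

### A.3 Proof of Lemma 2

Every label we use has conditional mean $\langle\phi,v\rangle$ with $\|v\|_2\le\rho B$, where $v$ is fixed at the start of the run. The respective values of $\rho$ are $3$, $2\varepsilon$, $1$, $2$ and $4$ for the labels in (1), the clipped labels, $\hat r$, $R$ and $R^2$.

Let $\xi_i$ be the label noise, and let $\Gamma_i$ include sample $i$. Apply Lemma 10 to $\phi_i\xi_i$ with the norms $\|\cdot\|_{\Gamma_i^{-1}}$, revealing $\phi_i$ before $\xi_i$. The increments are at most $2\rho$. By (16), their conditional second moments sum to at most $4\rho^2d\iota$. Taking $t=1/(2\rho\sqrt d)$ gives
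$$\Big\|\sum_i\phi_i\xi_i\Big\|_{\Gamma^{-1}}\le4\rho\sqrt d\,\iota .$$
Regularization adds at most $\rho$ to $\|\bar v-v\|_{\bar\Gamma}$. This proves that the bounds are valid.

The logarithm of the determinant increases by at most $d\iota$, which bounds the number of publications. Before each sample, $\Gamma\preceq2\bar\Gamma$. The squared width is therefore $O(\rho^2d\iota^2\min\{1,\|\phi\|_{\Gamma^{-1}}^2\})$, and (16) bounds its sum. ∎

### A.4 Proof of Lemma 3

Consider a stretch ending in a refresh caused by $\Delta$. Let $S$ and $T$ be the sums on the left and right of (2). Let $\bar S$ and $\bar T$ be the corresponding sums of $P_{h-1}W_h^\Delta(z_{h-1})$ and $P_{h-1}w_h^\Delta(z_{h-1})$. By (4) with $\tau=1/(8H)$,
$$S\le(1+\tau)\bar S+16H\iota,\qquad T\ge(1-\tau)\bar T-16H\iota .$$
Since $(1+1/H)(1-\tau)/(1+\tau)\ge1+1/(2H)$, inequality (2) implies
$$\bar S\ge\Big(1+\frac1{2H}\Big)\bar T+1 .$$
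The stretch has at most $K$ episodes. Hence some pair $z$ satisfies
$$P_{h-1}W_h^\Delta(z)+\frac1K\ge\Big(1+\frac1{2H}\Big)\Big(P_{h-1}w_h^\Delta(z)+\frac1K\Big).$$
The refresh replaces $W_h$ by $w_h$.

Across all refreshes, the functions $P_{h-1}(W_h^\Delta+1/K)$ decrease, take values in $[1/K,2+1/K]$, and are linear in $\phi_{h-1}$. Apply Lemma 1 and use $\log(1+1/(2H))\ge1/(3H)$. Each of the at most two tolerances causes at most $3dH\log(2K+1)$ refreshes. ∎

### A.5 Proof of Lemma 4

Projection is monotone and 1-Lipschitz, and the action maximizes $Q_h^+$. Thus
$$w_h(s_h)\le(Q_h^+-Q_h^-)_+(z_h)\le e_h(z_h)+P_hW_{h+1}(z_h).$$
Subtracting the tolerance gives
$$w_h^\Delta(s_h)\le(e_h(z_h)-\Delta)_++P_hW_{h+1}^\Delta(z_h).$$
Put $x_h=\sum_kw_h^\Delta(s_h)$ and $y_h=\sum_kW_h^\Delta(s_h)$. By (4) with $\tau=1/(H+1)$,
$$x_h\le\sum_k(e_h(z_h)-\Delta)_++(1+1/H)y_{h+1}+O(H\iota).$$
For $h\ge2$, test (2) fails before the last episode of each stretch. That episode adds at most 2 to its left side. Therefore
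$$y_h\le(1+1/H)x_h+M(50H\iota+2).$$
Unroll these inequalities from $y_{H+1}=0$, using $(1+1/H)^{2H}\le\exp(2)$. This bounds all $x_h$, and all $y_h$ with $h\ge2$, as claimed. Summing $y_h-x_h\le x_h/H+O(MH\iota)$ bounds the third term. ∎

### A.6 Proof of Lemma 5

Telescoping gives
$$\mathrm{reg}_k\le(u_1-V_1^{\pi_k})(s_1^k)=\mathbb E_k\sum_h\big[u_h(s_h)-r_h(z_h)-P_hu_{h+1}(z_h)\big].$$
Outside $E_h$, conditions (5) and (6) give $u_h(s_h)\le(r_h+P_hU_{h+1}+e_h)(z_h)$. Since $U-u\le W-w$, the summand is at most $e_h+P_h(W_{h+1}-w_{h+1})$. On $E_h$, it is at most 2. ∎

## Appendix B. Proof of Theorem 1

**Notation.** Fix a level $m$. Let $\mathcal K$ be its episodes, $n=|\mathcal K|$, and $\mathcal T\subseteq\mathcal K$ its training episodes. The coin is independent of the trajectory, so it can be revealed before or after the episode. Revealing it first shows that Lemmas 2–4 apply to $\mathcal T$.

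Suppose $X_k\in[0,a]$ is determined by the past and the trajectory, but not by the coin. By (4), each of
$$\sum_{k\in\mathcal K}X_k,\qquad\sum_{k\in\mathcal K}\mathbb E_kX_k,\qquad\sum_{k\in\mathcal T}X_k\tag{7}$$
is at most an absolute constant times any other, plus $O(a\iota)$.

Let $p_h(z)$ be the probability that the next state is unsettled at stage $h+1$. Both $p_h$ and $b_h$ are nonincreasing in time. Put
$$\eta=\min\{\zeta,1/(2BHK)\}.$$
Since $P_h1=1$, we have $\|\phi_h\|_2\ge1/B$. Since $\omega_h\le H$, we have $\bar\Lambda_h\preceq(1+HK)\mathrm{Id}$. Consequently $b_h\ge\tilde b_h\ge\eta$. By convention, $b^0_h=\infty$ and $\tilde b^0_h=\zeta$.

### B.1 Main argument

Let $g_h$ be the sum of the widths of the two regressions in (3) with unclipped labels. Let $g_h'$ be the corresponding sum for clipped labels, taken as zero at level 1. The vector $\theta_h^{m-1}$ cancels between the second entries of (3), and $\mathsf{cl}$ is monotone and 1-Lipschitz. Thus (5) holds everywhere with
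$$e_h=4\gamma\tilde b_h^m+\min\{g_h,\ 8(b_h^{m-1}+b_h^m)+g_h'\}\le7 .$$
If either bonus exceeds $\zeta$, use $g_h\le\zeta+(g_h-\zeta)_+$. Otherwise use the second entry of the minimum. In both cases,
$$e_h\le8\tilde b_h^{m-1}+(4\gamma+8)\tilde b_h^m+g_h'+(g_h-\zeta)_+ .\tag{8}$$

By Lemma 3, each regression has $O(dH\iota)$ runs. Each matrix $\bar\Lambda_h$ is published $O(d\iota)$ times. Hence $M\lesssim d^2H\iota^2$. Lemma 2, the inequality $(g-\zeta)_+\le g^2/\zeta$, and Cauchy–Schwarz give
$$\sum_{\mathcal T,h}(g_h-\zeta)_+\lesssim\gamma d^4H^4\iota^4,\qquad\sum_{\mathcal T,h}g_h'=\widetilde O\big(\varepsilon\sqrt{d^3H^3n}\big)=\widetilde O\big(\sqrt{dHn}\big).\tag{9}$$
Here and below, summands are evaluated at the visited pairs.

**Lemma 6 (Unsettled states are rare).** *For each $h$, $\sum_{k\in\mathcal K}p_h(z_h)\le N$.*

**Lemma 7 (Accuracy of the reference regression).** *We have $p_h\le b_h$ everywhere. Except on an additional event of probability $\delta/2$, there are sets $E_h$, common to all levels and episodes, with the following properties. No initial state lies in $E_1$, and $\sup_zP_h(E_{h+1}\mid z)\le\eta$. At states outside $E_h$,*
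$$|\langle\phi_h,\theta_h\rangle-r_h-P_hR_{h+1}|\le b_h .$$

Let $V^{+,m}$ be the optimal value function for the rewards $r_h+\gamma\tilde b_h^m$. It is nonincreasing in time and lies between $V^\star$ and 2.

**Lemma 8 (Validity).** *Outside $E_h$, every level satisfies (6) and $l_h\le V_h^\star\le V_h^{+,m}\le u_h$.*

**Lemma 9 (Sum of bonuses).** $\sum_{\mathcal T,h}\tilde b_h^m=\widetilde O(\beta\sqrt{dHn}+d^7H^6)$.

We now bound
$$X=\sum_{k\in\mathcal K}\big(w_1^m(s_1^k)+\mathrm{reg}_k\big).$$
Lemmas 5 and 8, comparison (7), and Lemma 4 with $\Delta=0$ give
$$X\lesssim\sum_{k\in\mathcal T}\big(w_1^m(s_1^k)+Z_k\big)+H\iota\lesssim\sum_{\mathcal T,h}e_h+MH^2\iota .$$
Substituting (8), (9) and Lemma 9 yields
$$X\lesssim\sum_{\mathcal T,h}\tilde b_h^{m-1}+\widetilde O\big(\beta\sqrt{dHn}+d^7H^6\big).\tag{10}$$

It remains to control the previous level's bonus along this level's trajectories. If $m\ge2$ and $k\in\mathcal K$, then $w_1^{m-1}(s_1^k)\le2^{1-m}$. Lemma 8 gives
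$$V_1^{\pi_k}(s_1^k)+\gamma\,\mathbb E_k\sum_h\tilde b_h^{m-1}\le V_1^{+,m-1}(s_1^k)\le V_1^\star(s_1^k)+2^{1-m}.$$
Therefore
$$\gamma\,\mathbb E_k\sum_h\tilde b_h^{m-1}\le\mathrm{reg}_k+2^{1-m}.\tag{11}$$
This also holds for $m=1$, because $\gamma H\zeta\le1$.

For $m<\bar m$, the choice of level gives $2^{1-m}\le2w_1^m(s_1^k)$. For $m=\bar m$, we have $2^{1-m}\le1/K$. Summing (11) and using (7) gives
$$\sum_{\mathcal T,h}\tilde b_h^{m-1}\lesssim X/\gamma+\iota .$$
The constants multiplying $X/\gamma$ do not depend on $\gamma$. For a large absolute $\gamma$, we can absorb this term into the left side of (10). Thus
$$X=\widetilde O\big(\beta\sqrt{dHK}+d^7H^6\big).$$
Summing over the $\bar m$ levels proves both regret bounds.

The functions in (3) are described by a constant number of vectors and matrices. The resource count in Theorem 2 therefore applies to each level. ∎

### B.2 Proof of Lemma 6

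Take $\Delta=\varepsilon/(2H)=5\gamma\zeta$. Since $e_h\le4\gamma\zeta+g_h$, we have $(e_h-\Delta)_+\le(g_h-\zeta)_+$. Lemma 4 and (9) give
$$\sum_{k\in\mathcal T}W_{h+1}^\Delta(s_{h+1})\lesssim\gamma d^4H^4\iota^4 .$$
Each unsettled state contributes at least $\varepsilon/2$. Training episodes therefore visit unsettled states at this stage $O(\gamma d^5H^5\iota^4)$ times.

The indicator of such a visit and $p_h(z_h)$ have the same $\mathbb E_k$-expectation. Two applications of (7) give the same order of bound for $\sum_{\mathcal K}p_h(z_h)$. This is at most $N$ when $c_0$ is large. ∎

### B.3 Proof of Lemma 7

Fix a stage and omit its index. A subscript $i$ denotes the quantity used in episode $i$, evaluated at that episode's pair where applicable. The weights satisfy
$$\omega_iq_i\le1/N,\qquad\omega_iq_i^2\le1/N,\qquad\omega_i\sigma_i^2\le1.$$
Using $\Lambda\preceq2\bar\Lambda$ before each episode, (16) and (7), we obtain
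$$\sum_{i\in\mathcal K}\omega_iq_i^2\lesssim d\iota.\tag{12}$$

**Probability of an unsettled state.** Write the current function as $p=\langle\phi,v\rangle$ with $\|v\|_2\le B$. For each earlier sample, $0\le\langle\phi_i,v\rangle\le p_i$ and $\langle\phi_i,v\rangle\le q_i\|v\|_{\bar\Lambda}$. By Lemma 6,
$$\|v\|_{\bar\Lambda}^2\le1+\|v\|_{\bar\Lambda}\sum_i\omega_iq_ip_i\le1+\|v\|_{\bar\Lambda}.$$
Hence $p\le2q\le b$.

**Comparison of the two designs.** Reveal each coin after its episode. Then $\Lambda-\Lambda'$ is a martingale with increments $\pm\omega_i\phi_i\phi_i^\top$. Use the nonincreasing matrix norms
$$\|G\|_i=\|\bar\Lambda_i^{-1/2}G\bar\Lambda_i^{-1/2}\|_F .$$
The increment has norm $\omega_iq_i^2\le1/N$. By (12), the squared norms sum to $O(d\iota/N)$. Lemma 10 with $t=4\iota$ shows that, after episode $i$,
$$\|\Lambda-\Lambda'\|_i\le O(d\iota^2/N)+1/4\le1/2 .$$
In particular, at every publication,
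$$\Lambda'\succeq\bar\Lambda/2.\tag{13}$$

**Bias.** Fix a publication, with matrices $\bar\Lambda,\Lambda'$ and vector $\theta$. Fix any episode in which it is in force, and write the current $r+PR$ as $\langle\phi,v\rangle$, where $\|v\|_2\le3B$.

The reference never changes at a settled state. Each earlier hold-out label therefore equals
$$\langle\phi_i,v\rangle+\kappa_i+\xi_i,\qquad|\kappa_i|\le2p_i,$$
where $\xi_i$ is that label minus its conditional mean. We have $|\xi_i|\le3$. Lemma 2 and $\operatorname{Var}(\hat r\mid z)\le r(z)$ give
$$\operatorname{Var}(\xi_i\mid\text{past},z_i)\le2\sigma_i^2.\tag{14}$$
With sums over the hold-out episodes preceding the publication,
$$\theta-v=(\Lambda')^{-1}\Big(-B^{-2}v+\sum_i\omega_i\kappa_i\phi_i+\sum_i\omega_i\xi_i\phi_i\Big).$$
By (13), $|\phi^\top(\Lambda')^{-1}y|\le2q\|y\|_{\bar\Lambda^{-1}}$ for every $y$. The first two terms in parentheses have $\bar\Lambda^{-1}$-norm at most 3 and 2, the latter by Lemma 6. Thus
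$$|\langle\phi(z),\theta-v\rangle|\le10q(z)+|\Xi(z)|,\qquad\Xi(z)=\sum_i\omega_i\,\phi(z)^\top(\Lambda')^{-1}\phi_i\,\xi_i.\tag{15}$$

**Noise in part (a).** Apply Lemma 10 to the increments $\omega_i\xi_i\phi_i$, with norms $\|\cdot\|_{\bar\Lambda_i^{-1}}$ and $t=1/\sqrt d$. The increments are at most $3/N$. By (12) and (14), their conditional second moments sum to $O(d\iota)$. Therefore $|\Xi(z)|\lesssim\sqrt d\,\iota\,q(z)$ for all $z$. For large $c_1$, the lemma holds with empty sets $E_h$.

**Noise in part (b).** Condition on the initial states. Generate trajectories from independent random seeds indexed by episode, level and coin outcome. Let $\mathcal G$ be generated by all coins and all seeds except those for hold-out episodes of level $m$.

Those episodes modify only $\Lambda'$ and $\mu$ at level $m$. These statistics affect only $\theta^m$, and hence only levels above $m$. Whether an episode is assigned to a given level at most $m$ does not depend on higher levels. By induction over episodes, the following are therefore $\mathcal G$-measurable:

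- the set of hold-out episodes of level $m$;
- their policies, weight functions and references;
- the publication times and matrices $\bar\Lambda$ of level $m$.

Given $\mathcal G$, these hold-out trajectories are independent. Condition also on their stage-$h$ pairs. The noises $\xi_i$ are then independent and centered. Their coefficients $\alpha_i$ in (15) are fixed, as is the truth of (13) and (14). When those two conditions hold,
$$|\alpha_i|\le\frac{2q(z)}N,\qquad\sum_i\alpha_i^2\operatorname{Var}(\xi_i)\le2\|\phi(z)\|^2_{(\Lambda')^{-1}}\le4q(z)^2 .$$
Apply Lemma 10 with $x=\iota+\log A$ and $t=\sqrt x/q(z)$. This choice is allowed because $\log A\le d$ implies $6\sqrt x\le N$. For each fixed $z$, it gives
$$\mathbb P\big(|\Xi(z)|>5\sqrt x\,q(z)\big)\le2e^{-\iota}/A .$$

Let $E_h$ contain the states where this deviation occurs for some action, level and publication satisfying (13) and (14). Put $E_{H+1}=\emptyset$. Outside $E_h$, inequality (15) proves the required accuracy. Each fixed state lies in $E_h$ with probability at most $2\bar m(K+1)e^{-\iota}$.

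A union bound excludes the $K$ initial states from $E_1$. By (17), there is a fixed probability measure $\nu_{h+1}$ with $P_h(\cdot\mid z)\le2d\,\nu_{h+1}$ for all $z$. Fubini's theorem and Markov's inequality give
$$\mathbb P\big(2d\,\nu_{h+1}(E_{h+1})>\eta\big)\le4d\bar m(K+1)e^{-\iota}/\eta .$$
For large $c_0$, these failure probabilities sum to at most $\delta/2$. ∎

The sets $E_h$ depend on the entire run. We use them only through the pathwise inequalities of Lemma 7, so they need not be predictable.

### B.4 Proof of Lemma 8

We prove by induction over episodes, for all levels together, that
$$L_h\le V_h^\star\quad\text{and}\quad U_h\ge V_h^{+,m}\qquad\text{outside }E_h .$$
This holds initially. Suppose it has held so far.

For $m\ge2$, consider a state outside $E_{h+1}$ that is settled at both levels $m-1$ and $m$. The values $R_{h+1}^{m-1}$, $L_{h+1}$ and $U_{h+1}$ are each within $\varepsilon$ of $V_{h+1}^\star$. Clipping in (3) is therefore inactive there. At any other state, clipping changes a label by at most 2.

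For $F\in\{L_{h+1},U_{h+1}\}$, Lemma 7 now gives, outside $E_h$,
$$\begin{aligned}
\big|r_h+P_hF-\langle\phi_h,\theta_h^{m-1}\rangle-P_h\mathsf{cl}(F-R_{h+1}^{m-1})\big|
&\le b_h^{m-1}+2(p_h^{m-1}+p_h^m+\eta)\\
&\le4(b_h^{m-1}+b_h^m).
\end{aligned}$$
Together with Lemma 2, which alone suffices for $m=1$, this yields
$$Q_h^+\ge r_h+P_hU_{h+1}+2\gamma\tilde b_h^m,\qquad Q_h^-\le r_h+P_hL_{h+1}-2\gamma\tilde b_h^m .$$
Exceptional next states contribute at most $2\eta\le\gamma\tilde b_h^m$. The induction hypothesis thus gives
$$\max_aQ_h^+\ge V_h^{+,m},\qquad\max_aQ_h^-\le V_h^\star\qquad\text{outside }E_h .$$
The definitions of $u_h$ and $l_h$ imply all assertions of the lemma for this episode. Since $V^{+,m}$ is nonincreasing, any refresh preserves the induction hypothesis. ∎

### B.5 Proof of Lemma 9

Write $\mathbb V_hF=P_hF^2-(P_hF)^2$. Since $0\le P_hV_{h+1}^\star(s,a)\le V_h^\star(s)\le1$, telescoping gives
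$$\begin{aligned}
\mathbb E_k\sum_h\mathbb V_hV_{h+1}^\star(z_h)
&\le\mathbb E_k\sum_h\big[V_h^\star(s_h)^2-(P_hV_{h+1}^\star(z_h))^2\big]\\
&\le2\,\mathbb E_k\sum_h\big[V_h^\star(s_h)-P_hV_{h+1}^\star(z_h)\big]\le2 .
\end{aligned}$$
Also $\mathbb E_k\sum_hr_h(z_h)\le1$.

By Lemma 8, the reference is within $\varepsilon$ of $V^\star$ at settled, nonexceptional states. Hence
$$\mathbb V_hR_{h+1}\lesssim\mathbb V_hV_{h+1}^\star+\varepsilon^2+p_h+\eta .$$
The quantity $\sigma_h^2$ exceeds $1/H+r_h+\mathbb V_hR_{h+1}$ by at most a constant times the widths of its three regressions. By Lemmas 2 and 3, these widths sum over $\mathcal T$ and $h$ to
$$\widetilde O(\sqrt{d^3H^3n})\le n+\widetilde O(d^3H^3).$$
Combining these estimates with (7) and Lemma 6 gives
$$\sum_{\mathcal T,h}\sigma_h^2\lesssim n+\widetilde O(HN).$$

If $\omega_h=\sigma_h^{-2}$, then $\tilde b_h\le\beta\sigma_h\sqrt{\omega_hq_h^2}$. Otherwise $\omega_hq_h^2=q_h/(N(1+q_h))$, and so
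$$\tilde b_h\le\beta\min\{1,q_h\}\le2\beta N\omega_hq_h^2 .$$
By (12) and Cauchy–Schwarz,
$$\sum_{\mathcal T,h}\tilde b_h\lesssim\beta\Big(dH\iota\sum_{\mathcal T,h}\sigma_h^2\Big)^{1/2}+\beta NdH\iota .$$
Finally, use $\beta=\widetilde O(\sqrt d)$ and $N=\widetilde O(d^5H^5)$. ∎

## Appendix C. Auxiliary results

### C.1 A martingale inequality

The following is Pinelis's argument [18], applied with decreasing norms.

**Lemma 10.** *Let $\xi_i$ be martingale differences in a finite-dimensional space. Let $\|\cdot\|_i$ be predictable, nonincreasing Euclidean norms with $\|\xi_i\|_i\le a$. Put $\mathsf V_j=\sum_{i\le j}\mathbb E[\|\xi_i\|_i^2\mid\mathcal F_{i-1}]$. For fixed $0<t\le1/a$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$\Big\|\sum_{i\le j}\xi_i\Big\|_j\le t\mathsf V_j+\frac xt\qquad\text{for all }j .$$

Unless stated otherwise, we use $x=\iota$.

*Proof.* For a Euclidean norm, $F(y)=\cosh\|y\|$ satisfies $\nabla^2F(y)\preceq F(y)\mathrm{Id}$ and $F(y+v)\le e^{\|v\|}F(y)$. Since $\int_0^1(1-s)e^s\,ds<1$, Taylor's formula gives, for $\|v\|\le1$,
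$$F(y+v)\le F(y)(1+\|v\|^2)+\langle\nabla F(y),v\rangle .$$
The norms decrease, so $\cosh(t\|\sum_{i\le j}\xi_i\|_j)\,e^{-t^2\mathsf V_j}$ is a nonnegative supermartingale starting at 1. Apply Ville's inequality and $\cosh y\ge e^y/2$. ∎

Inequality (4) follows by taking $t=\tau/a$ and bounding the conditional variance of $X_k$ by $a\bar X_k$.

### C.2 Facts from linear algebra

Suppose $\Gamma_i=\Gamma_{i-1}+x_ix_i^\top$ and $\Gamma_0\succ0$. The identity $\det\Gamma_i=(1+\|x_i\|_{\Gamma_{i-1}^{-1}}^2)\det\Gamma_{i-1}$ gives the elliptical potential bounds [11]:
$$\sum_{i\le j}\|x_i\|_{\Gamma_i^{-1}}^2\le\log\frac{\det\Gamma_j}{\det\Gamma_0},\qquad\sum_{i\le j}\min\{1,\|x_i\|_{\Gamma_{i-1}^{-1}}^2\}\le2\log\frac{\det\Gamma_j}{\det\Gamma_0}.\tag{16}$$
In our applications, the logarithm is at most $d\log(1+B^2HK)\le d\iota$.

If $\bar\Gamma\preceq\Gamma$ and $\det\Gamma\le2\det\bar\Gamma$, then all eigenvalues of $\bar\Gamma^{-1}\Gamma$ lie in $[1,2]$. Thus $\Gamma\preceq2\bar\Gamma$.

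Finally, choose features $\phi_h(z_1),\dots,\phi_h(z_{d'})$ that form a basis of the feature span and have at least half the supremal absolute determinant. This is an approximate barycentric spanner [19]. By Cramer's rule, every feature is a combination of them with coefficients in $[-2,2]$. Applying Assumption 1 to indicator functions gives
$$P_h(\cdot\mid z)\le2d\,\nu_{h+1},\qquad\nu_{h+1}=\frac1{d'}\sum_{i=1}^{d'}P_h(\cdot\mid z_i).\tag{17}$$

### C.3 Proof of Proposition 1

We use the lower bound of [9], including its extension there to linear MDPs. For $j\ge3$, $H\ge3$ and $n\ge j^2H/2$, it provides a family with $2^j$ actions, a common feature map of dimension $j+2$, rewards in $[0,1]$, and $B=O(1)$. Every algorithm has expected regret $\Omega(j\sqrt{H^3n})$ over $n$ episodes on some member. Dividing rewards by $H$ gives $\Omega(j\sqrt{Hn})$ in our normalization.

Take
$$j=\min\{\lfloor\log_2A\rfloor,d-2\},\qquad t=\lfloor d/(j+2)\rfloor,\qquad n=\lfloor K/t\rfloor .$$
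The assumptions of the proposition ensure $j\ge3$ and $n\ge j^2H/2$. Form a disjoint union of $t$ members of the family, placing their features in orthogonal coordinate blocks and duplicating actions if necessary. This is a linear MDP with $B=O(\sqrt d)$. Start $n$ consecutive episodes in each component.

Once the first $i-1$ components are fixed, the learner's behavior in component $i$ is a randomized algorithm for the original family. It does not depend on later components. We can therefore choose the components successively so that each contributes expected regret $\Omega(j\sqrt{Hn})$. The total is
$$\Omega(tj\sqrt{Hn})=\Omega(\sqrt{djHK}),$$
which proves the proposition. ∎
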